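\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{The MSE Exponent Region of Modulation-Estimation for the Two-User Gaussian Multiple-Access Channel with Noiseless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent, uniformly distributed parameters are modulated separately over a discrete-time Gaussian multiple-access channel (MAC). The energy constraints must hold for every parameter value and every noise realization. \"Unsal, Knopp and Merhav derived sphere-packing outer bounds on the exponents of the two mean square errors (MSE's), without a matching scheme. We add noiseless causal output feedback to both transmitters and determine the exact region of MSE exponents, for every pair of signal-to-noise ratios (SNR's). The region is an intersection, over Gaussian test channels, of Ozarow-type regions shifted by a divergence. In particular, the single-user bound $\min_R[2R+E_{\rm sp}(R)]$ is attained with feedback at every SNR. The two exponents do not compete at low SNR, and they do at high, equal SNR's. The optimal scheme switches among linear feedback recursions, and lets the number of delivered digits depend on the noise. The region without feedback is not determined here.
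\end{abstract}

\section{Introduction}

In single-user modulation-estimation, a real parameter is mapped into $N$ inputs of an additive white Gaussian noise (AWGN) channel, and the receiver estimates it. The best MSE decays exponentially with $N$, and the basic question is the value of the exponent. Errors of every size matter, because a very rare gross error contributes as much as a frequent small one.

When two sensors share a Gaussian MAC, the question concerns a region of exponent pairs. \"Unsal, Knopp and Merhav \cite{UKM} posed this problem and asked how the accuracy of one user limits that of the other. They converted sphere-packing bounds on the error probability into outer bounds on the region. Outer bounds alone do not show how much of the trade-off is real, or whether a sphere-packing expression is ever the right answer.

This paper answers both questions for transmitters that observe the past channel outputs. We retain the energy constraint of \cite{UKM}, which models a battery that cannot be overdrawn. Under this constraint, atypical noise can drain a transmitter before it finishes, and a good scheme has to decide how to share the remaining time and energy.

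\subsection{Related Work}

Let $A$ denote the SNR. Without feedback and without a bandwidth limit, Burnashev \cite{Burnashev} found the exact MSE exponent, which is $A/6$ in our normalization. For discrete memoryless and band-limited Gaussian channels, Merhav \cite{Merhav} and Weinberger and Merhav \cite{WM} gave upper and lower bounds that do not meet for the MSE. One of their upper bounds is $\min_R[2R+E_{\rm sp}(R)]$, with $E_{\rm sp}$ the sphere-packing exponent \cite{Shannon}. It also follows from \cite[Theorem 1]{UKM}, and \cite[Theorem 3]{UKM} is a two-user counterpart.

With feedback and a constraint on the \emph{expected} energy, linear recursions attain the data processing exponent $\log(1+A)$ \cite{SK,GN}. Ozarow \cite{Ozarow} extended these recursions to the MAC and found its feedback capacity region; see also \cite{AF,TFT}. Such schemes spend unbounded energy on rare events. Wyner \cite{Wyner} showed that a peak energy constraint reduces the decay of the error probability of the single-user scheme to an exponential one. Pinsker \cite{Pinsker} found the zero-rate error exponent $A/2$ under this constraint, and noisy feedback is treated in \cite{XK,BY}. These peak-energy results concern messages of a fixed rate. We know of no earlier exact MSE exponent with feedback under a peak energy constraint, even for one user.

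Several ingredients of our proofs are classical. Test channels for the MAC go back to Haroutunian \cite{Haroutunian}, and the converse uses Ozarow's single-letter bounds. Exponential-quadratic identities such as \eqref{eq:mode} come from risk-sensitive control \cite{Jacobson}. The quantity $\Omega$ in the Appendix is the dependence balance of Hekstra and Willems \cite{HW}. Sahai \cite{Sahai} used reliable low-rate control messages to attain exponents governed by Gallager's function in coding with fixed delay. Our controller is a Blackwell approachability strategy \cite{Blackwell}, implemented by online gradient descent \cite{Zinkevich,ABH}.

\subsection{Contributions}

Theorem~\ref{th:mac} gives a single-letter formula for the MSE exponent region of the two-user Gaussian MAC with noiseless feedback and peak energy constraints, for all SNR pairs. Theorem~\ref{th:single} is its single-user case, in closed form. The main work is achievability, which has two parts.

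First, for all positive weights on the two exponents and all positive prices on the two energies, we construct a linear recursion that meets the correspondingly weighted target. Second, we combine these recursions into one scheme that meets both exponents and both energy constraints at once. The scheme protects each user even when the other has run out of energy without the receiver noticing.

\subsection{Outline}

Section~\ref{sec:model} defines the problem. Section~\ref{sec:single} treats one user. Section~\ref{sec:mac} states and proves the main theorem, using a proposition that is proved in the Appendix. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Signal Models}\label{sec:model}

Logarithms are natural. The noise variables $Z_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the parameters, so that powers equal SNR's.

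\subsection{Single-user setting}

The parameter $U$ is uniform on $[0,1)$. For $i=1,\dots,N$, the channel output is $Y_i=X_i+Z_i$, where $X_i=x_i(U,Y^{i-1})$. We require $\sum_i x_i^2(u,y^{i-1})\le NA$ for all $u$ and all output sequences. The exponent $\epsilon_{\rm s}(A)$ is the supremum of $\liminf_N -\frac1N\log\E[\hat U(Y^N)-U]^2$ over sequences of modulators and estimators.

\subsection{Two-user setting}

The parameters $U_1,U_2$ are independent and uniform on $[0,1)$, and
\begin{equation}
Y_i=X_{1i}+X_{2i}+Z_i,\qquad X_{ji}=x_{ji}(U_j,Y^{i-1}).
\end{equation}
Given $A_1,A_2>0$, the modulators satisfy
\begin{equation}\label{eq:energy}
\sum_{i=1}^N x_{ji}^2(u_j,y^{i-1})\le NA_j\qquad\text{for all }u_j,\ y^{N-1},\quad j=1,2.
\end{equation}
Let $\MSE_j=\E[\hat U_j(Y^N)-U_j]^2$. A pair $(\epsilon_1,\epsilon_2)\in[0,\infty)^2$ is achievable if some sequence of systems has $\liminf_N-\frac1N\log\MSE_j\ge\epsilon_j$ for $j=1,2$. The closure of the set of achievable pairs is denoted by $\mathcal R(A_1,A_2)$.

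\section{Single-User Channel}\label{sec:single}

Consider a test channel $Y=tX+sZ$, with $t\in\mathbb R$ and $s>0$. For $w>0$ and input power $P\ge0$, put
\begin{equation}
J_w(P,t,s)=\frac w2\log\Big(1+\frac{t^2P}{s^2}\Big)+\frac12\big[(1-t)^2P+s^2-1-\log s^2\big],\qquad E_0(w,P)=\min_{t,s}J_w(P,t,s).
\end{equation}
The first term is $w$ times a mutual information, and the second is the divergence from the true channel. The sphere-packing exponent $E_{\rm sp}(R)$ is the least such divergence with information at most $R$. Hence $E_0(w,P)=\min_{R\ge0}[wR+E_{\rm sp}(R)]$ is Gallager's function. For an energy price $p>0$, define
\begin{equation}
\psi(w,p)=\frac w2\log\frac{w}{(1+w)p}-\frac12\log\big[(1+w)(1-p)\big]\quad\text{if }p<\frac w{1+w},
\end{equation}
and $\psi(w,p)=0$ otherwise.

\subsection{A linear recursion}

\begin{lemma}\label{lem:single}
Let $w,p>0$.

(a) There is a pair $(t,s)$ with $J_w(P,t,s)\le pP/2+\psi(w,p)$ for all $P\ge0$. Moreover, $E_0(w,P)=\min_{p>0}[pP/2+\psi(w,p)]$ for $P>0$.

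(b) If $p<w/(1+w)$, set
\[
M=\sqrt{\frac{w}{(1+w)p}},\qquad g=\frac{M^2-1}{(1-p)M^2},\qquad \Phi(x)=\frac{p(1-p)M^2}{2(M^2-1)}\,x^2 .
\]
Then, for every real $x$, with $Y=x+Z$ and $x'=M(x-gY)$,
\begin{equation}\label{eq:solo}
\E\exp\{\psi(w,p)-w\log M+px^2/2+\Phi(x')-\Phi(x)\}=1 .
\end{equation}
\end{lemma}

\begin{proof}
If $p\ge w/(1+w)$, take $t=1/(1+w)$ and $s=1$, and use $\log(1+u)\le u$. Otherwise take $t=1-p$ and $s^2=(1+w)(1-p)$. The concave function $J_w(P,t,s)-pP/2$ then attains its maximum $\psi(w,p)$ at
\begin{equation}\label{eq:Pp}
P=\frac{w-(1+w)p}{p(1-p)} .
\end{equation}
Every $P>0$ arises in this way, and differentiation shows that $(t,s)$ is a stationary point of $J_w(P,\cdot,\cdot)$. In the coordinates $t$ and $q=s^2+t^2P$, the function $J_w$ is convex, since it equals $-\frac w2\log(1-t^2P/q)-\frac12\log(q-t^2P)$ plus an affine function. The stationary point is therefore a minimum, which proves (a).

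For (b), a comparison of coefficients gives $(y-tx)^2/s^2=(y-x)^2-px^2-2\Phi(x')+2\Phi(x)$. Also $\psi(w,p)-w\log M=-\log s$. The integrand in \eqref{eq:solo} is thus the likelihood ratio of $\mathcal N(tx,s^2)$ to $\mathcal N(x,1)$.
\end{proof}

\subsection{The MSE exponent}

\begin{theorem}\label{th:single}
With noiseless feedback and a peak energy constraint, for every $A>0$,
\begin{equation}
\epsilon_{\rm s}(A)=\min_{R\ge0}[2R+E_{\rm sp}(R)]=\frac{pA}2+\log\frac2{3p}-\frac12\log[3(1-p)],\qquad p=\frac4{A+3+\sqrt{A^2-2A+9}} .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:single} and \eqref{eq:Pp}, both expressions equal $E_0(2,A)$. Corollary~\ref{cor:pent} below shows that $(\epsilon,0)\in\mathcal R(A,A)$ exactly when $0\le\epsilon\le E_0(2,A)$. A single-user system is a two-user system with a silent second user. Conversely, the scheme of Section~\ref{sec:mac} keeps user 2 silent when $\epsilon_2=0$.
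\end{proof}

At low SNR, $\epsilon_{\rm s}(A)=A/3+o(A)$, which is twice Burnashev's exponent. A fixed-rate quantizer followed by a code with error exponent $E$ guarantees only $\min\{2R,E\}$. Even if $E=E_{\rm sp}(R)$, this is at most $A/(1+\sqrt2)^2+o(A)\approx0.172A$. Theorem~\ref{th:single} therefore needs more than optimal fixed-rate codes.

\section{Multiple-Access Channel}\label{sec:mac}

A test channel $v=(t_1,t_2,s)\in\mathbb R^2\times(0,\infty)$ is the MAC $Y=t_1X_1+t_2X_2+sZ$. Write $t=(t_1,t_2)^T$, $d_j=1-t_j$ and $d=(d_1,d_2)^T$. For a $2\times2$ matrix $K\succeq0$, let $K_{1|2}=\min_u(K_{11}-2uK_{12}+u^2K_{22})$, define $K_{2|1}$ symmetrically, and put
\begin{align}
I_1&=\frac12\log\Big(1+\frac{t_1^2K_{1|2}}{s^2}\Big),& I_2&=\frac12\log\Big(1+\frac{t_2^2K_{2|1}}{s^2}\Big),\notag\\
I_0&=\frac12\log\Big(1+\frac{t^TKt}{s^2}\Big),& D&=\frac12\big[d^TKd+s^2-1-\log s^2\big].\label{eq:ID}
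\end{align}
All four are concave and nondecreasing in $K$. Let $K_\rho$ have diagonal $(A_1,A_2)$ and off-diagonal entry $\rho\sqrt{A_1A_2}$.

\begin{theorem}\label{th:mac}
Consider the two-user Gaussian MAC with noiseless feedback and the constraints \eqref{eq:energy}, for any $A_1,A_2>0$. A pair $(\epsilon_1,\epsilon_2)\in[0,\infty)^2$ belongs to $\mathcal R(A_1,A_2)$ if and only if, for every test channel $v$, there is $\rho\in[-1,1]$ such that
\begin{equation}\label{eq:region}
\epsilon_1\le2I_1+D,\qquad \epsilon_2\le2I_2+D,\qquad \epsilon_1+\epsilon_2\le2I_0+2D
\end{equation}
hold at $(K_\rho,v)$. The region is unchanged if each MSE is replaced by its supremum over the parameter values $(u_1,u_2)$.
\end{theorem}

Denote the closed set described by \eqref{eq:region} by $\mathcal R^*$. The true channel $v=(1,1,1)$ gives twice Ozarow's capacity region. The other test channels express the cost of the peak constraints. Setting $t_2=1$ or $t_1=1$ and using Lemma~\ref{lem:single}(a), we see that every point of $\mathcal R^*$ satisfies
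\begin{equation}\label{eq:su}
\epsilon_j\le pA_j/2+\psi(2,p)\quad\text{for all }p>0,\qquad\text{and in particular}\quad\epsilon_j\le A_j/3 .
\end{equation}
Subsection~\ref{ss:conv} proves the converse, and Subsections~\ref{ss:modes}--\ref{ss:analysis} prove achievability.

\subsection{Outer bound on the MSE exponents}\label{ss:conv}

Fix a system and a test channel $v$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $(U_1,U_2,Y^N)$ when the system is run on the true channel and on $v$, respectively. Put $f_j=\max\{|U_j-\hat U_j|,e^{-N^2}\}$. For a fixed estimate, the integral of $1/f_j$ over $u_j\in[0,1)$ is at most $2+2N^2$. Comparing the posterior with the density proportional to $1/f_j$ gives
\[
I_{\mathsf Q}(U_j;Y^N)=-h_{\mathsf Q}(U_j|Y^N)\ge-\E_{\mathsf Q}\log f_j-\log(2+2N^2).
\]
By Jensen's inequality, $\log\E_{\mathsf P}f_j^2\ge2\E_{\mathsf Q}\log f_j-D(\mathsf Q\|\mathsf P)$. Therefore
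\begin{equation}\label{eq:conv}
-\log\big(\MSE_j+e^{-2N^2}\big)\le2I_{\mathsf Q}(U_j;Y^N)+D(\mathsf Q\|\mathsf P)+2\log(2+2N^2).
\end{equation}
Let $K^{(i)}$ be the second moment matrix of $(X_{1i},X_{2i})$ under $\mathsf Q$. The constraint \eqref{eq:energy} holds for all outputs, and hence also under $\mathsf Q$. Thus $\frac1N\sum_iK^{(i)}\preceq K_\rho$ for some $\rho$, and $D(\mathsf Q\|\mathsf P)\le ND(K_\rho,v)$.

The input $X_{2i}$ is a function of $(U_2,Y^{i-1})$. By the Gaussian entropy bound and concavity,
\[
I_{\mathsf Q}(U_1;Y^N)\le I_{\mathsf Q}(U_1;Y^N|U_2)\le\sum_i\big[h_{\mathsf Q}(Y_i|X_{2i})-h(sZ)\big]\le NI_1(K_\rho,v).
\]
The same holds for user 2. Likewise, $I_{\mathsf Q}(U_1;Y^N)+I_{\mathsf Q}(U_2;Y^N)\le I_{\mathsf Q}(U_1,U_2;Y^N)\le NI_0(K_\rho,v)$. Insert these bounds in \eqref{eq:conv} and let $N\to\infty$ along a subsequence on which $\rho$ converges. This gives \eqref{eq:region}, so $\mathcal R\subseteq\mathcal R^*$.

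\subsection{Linear modes}\label{ss:modes}

A \emph{mode} is a recursion in which user $j$ holds a state $\be_j\in\mathbb R^{r_j}$, with $r_j\in\{0,1,2\}$, and one step is
\begin{equation}\label{eq:step}
x_j=h_j^T\be_j,\qquad Y=x_1+x_2+Z,\qquad \be_j'=M_j(\be_j-g_jY).
\end{equation}
Here $h_j,g_j$ are fixed vectors and $M_j$ is a fixed matrix with $R_j=\log|\det M_j|\ge0$. A user with $r_j=0$ is silent and has $R_j=0$. The mode has \emph{value} $\Psi$ for weights $(w_1,w_2)$ and prices $(p_1,p_2)$ if there is a positive definite quadratic form $\Phi$ such that, for every $\be=(\be_1,\be_2)$,
\begin{equation}\label{eq:mode}
\E\exp\Big\{\Psi-w_1R_1-w_2R_2+\tfrac12(p_1x_1^2+p_2x_2^2)+\Phi(\be')-\Phi(\be)\Big\}=1 .
\end{equation}
Lemma~\ref{lem:single}(b) supplies a mode of value $\psi(w_j,p_j)$ in which only user $j$ transmits. When this value is zero, we take both users silent.

\begin{proposition}\label{prop:modes}
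Let $(\epsilon_1,\epsilon_2)\in\mathcal R^*$. Let $\theta_1,\theta_2,p_1,p_2>0$ with $\theta_1+\theta_2=1$. There is a mode with weights $w_j=2\theta_j$, prices $p_j$ and value
\begin{equation}\label{eq:value}
\Psi\ge T:=\theta_1\epsilon_1+\theta_2\epsilon_2-\tfrac12(p_1A_1+p_2A_2).
\end{equation}
\end{proposition}

The proof is in the Appendix. By \eqref{eq:su}, the inequality \eqref{eq:value} can also be met for $\theta=(1,0)$ and $p=(p_1,0)$, $p_1>0$, with user 2 silent. The same is true with the users interchanged.

\subsection{The modulation scheme}\label{ss:scheme}

Fix $(\epsilon_1,\epsilon_2)\in\mathcal R^*$, a tolerance $\beta>0$, and a small $\delta\in(0,1/2)$. For $\lambda=(\theta_1,\theta_2,p_1,p_2)$, define the compact convex sets
\[
\Lambda_{12}=\{\lambda:\theta_1+\theta_2=1,\ \theta_j\ge\delta,\ \delta\le p_j\le\tfrac23\},\qquad
\Lambda_1=\{(1,0,p_1,0):\delta\le p_1\le\tfrac23\},
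\]
and define $\Lambda_2$ symmetrically. To each point attach a mode satisfying \eqref{eq:value}, with the other user silent on $\Lambda_1$ and $\Lambda_2$. Attach also the open ball of radius $\delta/(1+R_1+R_2)$ around the point. Choose a finite subcover of each of the three sets. Only these finitely many modes are used. Constants in $O(\cdot)$ may depend on them, whereas $c_0,c_1,\dots$ depend only on $A_1,A_2$. Put $m=\lceil N^{1/10}\rceil$ and $n=m^2$.

\subsubsection{Failure}
A user whose next symbol would violate \eqref{eq:energy} \emph{fails}, and sends zero from then on. We call the unaffordable symbol \emph{attempted}. The other terminals are not told of a failure.

\subsubsection{Reports}
User $j$ reports an integer $i\in\{0,\dots,m^5\}$ while the other user is silent. It runs $L$ steps of the recursion of Lemma~\ref{lem:single}(b), starting from $x=i/m^5$, with $w=4$ and $p=2/3$. For these values $M^2=6/5$ and $\Phi(x)=2x^2/3$.

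The last input is $M^{L-1}i/m^5$ minus a known function of the outputs. All terminals decode the integer that makes this quantity smallest in absolute value. Unless the user has failed, the true last input has magnitude at most $\sqrt{NA_j}$. Choose $L=O(\log N)$ with $M^{L-1}>2m^5\sqrt{N(A_1+A_2)}$. Then \emph{a report completed without failure is always decoded correctly}.

\subsubsection{Blocks}
A block uses one mode, and only users with $r_j>0$ take part in it. Consider a maximal subset of the unit ball of $\mathbb R^{r_j}$ whose distinct points satisfy $\|M_j^m(\xi-\xi')\|>2m^{3/2}$. By comparing volumes, it has at least $e^{mR_j}/(2m^{3/2})^{r_j}$ points. Retain $2^{\ell_j}$ of them, where $mR_j-O(\log m)\le\ell_j\log2\le mR_j$. The block proceeds as follows.
\begin{enumerate}
\item User $j$ maps its next $m\ell_j$ undelivered binary digits of $U_j$ to $m$ retained points. These are the initial states of $m$ copies of the mode.
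\item There are $m$ rounds. In a round, each copy makes one step \eqref{eq:step}; these are the \emph{data} symbols. After each round, each user reports whether the squared norms of its $m$ states sum to more than $m^3$. If a decoded answer is yes, the remaining rounds are skipped and the block is \emph{void}.
\item Each user reports its data energy in the block, rounded up. Call the decoded integer $\Delta\En_j$.
\end{enumerate}
A block takes at most $n+O(m\log N)$ channel uses. The data energy that a user sends or attempts in a block is $O(m^4)$, which is at most $m^5$ for large $N$.

In a non-void block, the final state of a copy is $M_j^m\xi$ minus a known function of the outputs. The receiver decodes the point $\xi$ that minimizes its norm. If user $j$ has not failed, the true norm is at most $m^{3/2}$, so its digits are decoded correctly, whatever the other user does. We count $\Delta B_j=m\ell_j\log2$ nats as delivered in a non-void block, and $\Delta B_j=0$ in a void one. For a user not taking part, $\Delta B_j=\Delta\En_j=0$. The estimate $\hat U_j$ is the number formed by the decoded digits.

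\subsubsection{The controller}
Suppose that block $k$ uses the mode attached to $\tilde\lambda=(\tilde\theta_1,\tilde\theta_2,\tilde p_1,\tilde p_2)$. Define its \emph{credit} and its slack vector by
\begin{align}
\Delta C&=\sum_{j=1}^2\Big[\tilde\theta_j(n\epsilon_j-2\Delta B_j)+\tfrac12\tilde p_j(\Delta\En_j-nA_j)\Big],\label{eq:credit}\\
\bs_k&=\Big(2\Delta B_1+\Delta C-n\epsilon_1,\ \ 2\Delta B_2+\Delta C-n\epsilon_2,\ \ \tfrac12(nA_1-\Delta\En_1),\ \ \tfrac12(nA_2-\Delta\En_2)\Big).
\end{align}
Thus $\langle\tilde\lambda,\bs_k\rangle=0$. The credit measures how unlucky the block was. Large credit is exponentially unlikely, so it can be accepted in place of delivered digits.

Let $B_j,\En_j,C$ be the running totals. User $j$ \emph{retires} permanently at the first block boundary, including time zero, at which
\begin{equation}\label{eq:retire}
2B_j+C\ge N(\epsilon_j-\beta).
\end{equation}
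Until then it is \emph{active}, even if it has failed. The controller keeps a point $\lambda_k$ in $\Lambda_{12}$ while both users are active, and in $\Lambda_j$ while only user $j$ is active. Each of these two phases starts from a fixed point of its set. Block $k$ uses the mode of a chosen ball of that set containing $\lambda_k$. The next point $\lambda_{k+1}$ is the Euclidean projection of $\lambda_k-N^{-3/4}\bs_k$ onto the set. Transmission ends when both users have retired. All these decisions depend only on the outputs, so the three terminals agree on them.

\subsection{Analysis of the MSE's}\label{ss:analysis}

The first lemma is deterministic.

\begin{lemma}\label{lem:control}
There is a constant $c_0$ with the following property. If $\gamma=c_0\delta<\beta/2$ and $N$ is large, then for every output sequence, whenever user $j$ is active after $k$ blocks,
\begin{align}
kn\epsilon_j&\le2B_j+C+\gamma N,\label{eq:inv1}\\
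N\epsilon_j-2B_j-C&\le\tfrac13(NA_j-\En_j)+\gamma N.\label{eq:inv2}
\end{align}
The scheme ends after at most $N/n$ blocks and at most $N$ channel uses.
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ follows from \eqref{eq:su}. An active user has $\epsilon_j>\beta$ and violates \eqref{eq:retire}. For such a user, \eqref{eq:inv1} and \eqref{eq:inv2} imply
\begin{equation}\label{eq:time}
kn\le N\Big(1-\frac\beta{2\epsilon_j}\Big),\qquad \En_j\le NA_j .
\end{equation}
Assume that the claims hold at all boundaries before $k$, and that block $k$ is run. By \eqref{eq:time}, we have $kn\le N$, and $\En_j\le NA_j+m^5$ for both users after block $k$.

In each block, $\|\bs_i\|\le c_1[n(1+R_1+R_2)+\Delta\En_1+\Delta\En_2]$. Hence $\sum_{i\le k}\|\bs_i\|^2=O(m^5N)=O(N^{3/2})$. By the choice of the radii, $\sum_{i\le k}|\langle\lambda_i,\bs_i\rangle|\le c_2\delta N$. For $\lambda$ in the set of a phase, projection gives
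\[
\|\lambda_{i+1}-\lambda\|^2\le\|\lambda_i-\lambda\|^2-2N^{-3/4}\langle\lambda_i-\lambda,\bs_i\rangle+N^{-3/2}\|\bs_i\|^2 .
\]
Let $S=(S_1,\dots,S_4)$ be the sum of $\bs_i$ over the blocks $i\le k$ of that phase. Summing the last inequality yields
\begin{equation}\label{eq:regret}
\langle\lambda,S\rangle\ge-c_2\delta N-O(N^{3/4})\ge-c_3\delta N .
\end{equation}

Let user 1 be active after block $k$. In the two-user phase, all coordinates of $S$ are at most $c_4N$, because neither user had retired before the last block counted in $S$. Taking $\lambda=(1-\delta,\delta,\delta,\delta)$ in \eqref{eq:regret} gives $S_1\ge-c_5\delta N$. Taking next $\lambda=(1-\delta,\delta,\frac23,\delta)$ gives $S_1+\frac23S_3\ge-c_6\delta N$. In the one-user phase, bounds of the same form follow from $p_1=\delta$, $p_1=\frac23$ and $S_3\le NA_1/2$. Adding the phases,
\[
2B_1+C-kn\epsilon_1+\tfrac p2(knA_1-\En_1)\ge-c_0\delta N\qquad\text{for }p\in\{0,\tfrac23\}.
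\]
The case $p=0$ is \eqref{eq:inv1}. The case $p=\frac23$ gives \eqref{eq:inv2}, since $(N-kn)(A_1/3-\epsilon_1)\ge0$. User 2 is symmetric. Finally, \eqref{eq:time} bounds the number of blocks, and each block takes at most $n(1+o(1))$ channel uses.
\end{proof}

Call a block \emph{clean} if no user who is active at its start has failed by its end. Let $W_j$ be the running total of the energy of the report symbols sent or attempted by user $j$. Define
\begin{equation}
\Xi_k=(\text{total credit of the clean blocks among the first }k)+\tfrac13\big[W_1(k)+W_2(k)\big].
\end{equation}

\begin{lemma}\label{lem:mart}
For every fixed $(u_1,u_2)$ and every stopping time $\tau$ not exceeding the number of blocks, $\E e^{\Xi_\tau}\le e^{o(N)}$, uniformly in $(u_1,u_2)$.
\end{lemma}

\begin{proof}
Condition on the past at the start of a block. Call a data or report step \emph{faithful} if none of the users transmitting in it has failed at or before that step. This is decided before the noise of the step is drawn. To each faithful step attach the random variable inside the expectation in \eqref{eq:mode} or \eqref{eq:solo}. Let $\Pi_{\rm d}$ and $\Pi_{\rm r}$ be the products of these factors over the data steps and the report steps of the block. Both $\Pi_{\rm r}$ and $\Pi_{\rm r}\Pi_{\rm d}$ have conditional mean one.

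Within a report, the terms $\Phi$ telescope. The initial term is at most $2/3$. If a symbol $x$ is attempted, the final term is $\Phi(x)\ge x^2/3$. There are $O(m)$ reports of length $O(\log N)$, so in all cases
\[
\log\Pi_{\rm r}\ge\tfrac13(\Delta W_1+\Delta W_2)-O(m\log N).
\]
In a clean block all steps are faithful and all reports are correct. The initial values of $\Phi$ sum to $O(m)$ over the copies. If the block is not void, then \eqref{eq:value} and $\Delta B_j\ge nR_j-O(m\log m)$ give $\log\Pi_{\rm d}\ge\Delta C-O(m\log m)$. If it is void, the final values of $\Phi$ sum to at least a positive constant times $m^3$. This exceeds all the terms of order $n=m^2$, and so $\log\Pi_{\rm d}\ge\Delta C$.

It follows that $e^{\Xi_k-\Xi_{k-1}}\le e^{O(m\log N)}(\Pi_{\rm r}+\Pi_{\rm r}\Pi_{\rm d})$, whose conditional mean is $e^{O(m\log N)}$. There are at most $N/m^2$ blocks. Optional stopping gives $\E e^{\Xi_\tau}\le e^{O(N\log N/m)}$.
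\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:mac}]
Suppose that user $j$ fails in block $i$. Its earlier energy reports were correct, so $W_j(i)\ge NA_j-\En_j(i-1)-m^5$. By \eqref{eq:inv2},
\begin{equation}\label{eq:fail}
N\epsilon_j-2B_j(i-1)-C(i-1)\le\tfrac13W_j(i)+\gamma N+m^5 .
\end{equation}
We bound the MSE of user 1, and may assume that $\epsilon_1>\beta$. Let $\tau$ be the first block by whose end user 1 has failed or retired. Put $k=\tau-1$ if it has failed, and $k=\tau$ otherwise. Its digits from the first $k$ blocks are correct, so $(\hat U_1-U_1)^2\le e^{-2B_1(k)}$. By \eqref{eq:fail} or \eqref{eq:retire}, respectively,
\begin{equation}\label{eq:own}
2B_1(k)+C(k)+\tfrac13W_1(\tau)\ge N(\epsilon_1-\beta)-m^5 .
\end{equation}

The total $C(k)$ may include credit from unclean blocks, in which the reports of user 2 can be false. Such blocks, if there are any, form an interval $i,\dots,i'$ with $i'\le k$. User 2 fails in block $i$ and is active at the start of block $i'$. Hence $2B_2(i')+C(i')\le N\epsilon_2+O(m^5)$. Since $B_2$ is nondecreasing, \eqref{eq:fail} gives
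\[
C(i')-C(i-1)\le\tfrac13W_2(\tau)+\gamma N+O(m^5).
\]
Thus the retirement rule limits the false credit to the amount already accounted for by the failure. If $\tau=k+1$, block $\tau$ is unclean and adds no credit to $\Xi_\tau$. In all cases, \eqref{eq:own} implies
\[
2B_1(k)+\Xi_\tau\ge N(\epsilon_1-\beta-\gamma)-O(m^5).
\]
By Lemma~\ref{lem:mart}, the MSE of user 1 is at most $e^{-N(\epsilon_1-2\beta)}$ for large $N$, for all $(u_1,u_2)$. The same argument applies to user 2. Since $\beta$ is arbitrary, $\mathcal R^*\subseteq\mathcal R$, also for the worst-case MSE's.
\end{proof}

\subsection{The trade-off between the users}

Let $\mathcal P(P)$ be the set of nonnegative pairs with $\epsilon_j\le E_0(2,A_j)$ for $j=1,2$ and $\epsilon_1+\epsilon_2\le2E_0(1,P)$.

\begin{corollary}\label{cor:pent}
In the setting of Theorem~\ref{th:mac},
\begin{equation}
\mathcal P(A_1+A_2)\subseteq\mathcal R(A_1,A_2)\subseteq\mathcal P\big((\sqrt{A_1}+\sqrt{A_2})^2\big).
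\end{equation}
If $A_1+A_2$ is small enough, both users attain their single-user exponents simultaneously. If $A_1=A_2=A\to\infty$, the largest common exponent is $\frac12\log A+\frac12+o(1)$.
\end{corollary}

\begin{proof}
For the outer inclusion, use \eqref{eq:su} and test channels with $t_1=t_2$. For the inner one, let $\rho\ge0$ and $P=A_1+A_2+2\rho\sqrt{A_1A_2}$. Define $u\ge0$ by $u^2P=t^TK_\rho t$. The triangle inequality gives $d^TK_\rho d\ge(1-u)^2P$, so
\begin{equation}\label{eq:sumlb}
I_0+D\ge E_0(1,P)\qquad\text{for every }v.
\end{equation}
At $\rho=0$ we also have $2I_j+D\ge E_0(2,A_j)$, which proves the inclusion. The low-SNR claim follows from $E_0(2,A_j)\le A_j/3$ and $E_0(1,P)=P/4+o(P)$.

For large $P$, Lemma~\ref{lem:single} gives $E_0(1,P)=\frac12\log(P/4)+\frac12+o(1)$. This yields the upper bound in the last claim. For the lower bound, choose $\rho>0$ with $1-\rho^2=A^{-1/4}$. If $D\ge\log A$, then \eqref{eq:region} holds trivially. Otherwise $\|d\|=o(1)$ and $s^2=O(\log A)$ uniformly, so $2I_j\ge\frac34\log A-O(\log\log A)$. The sum constraint follows from \eqref{eq:sumlb}.
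\end{proof}

Without feedback, the data processing inequality limits the common exponent to $\frac12\log(1+2A)=\frac12\log A+\frac12\log2+o(1)$. At high SNR the feedback exponent exceeds even this limit.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the closed forms in Corollary~\ref{cor:pent} for $A_1=A_2=A$. At $A=1$ and $A=2.5$ we have $E_0(2,A)\le E_0(1,2A)$, so the region is exactly the square of side $\epsilon_{\rm s}(A)$. At $A=8$ and $A=100$ we have $E_0(2,A)>E_0(1,4A)$, so the corner of this square is not achievable and the users must trade accuracy.

\begin{table}[h]
\centering
\caption{Exponents in nats per channel use}\label{tab}
\begin{tabular}{c|ccc|c}
$A$ & $\epsilon_{\rm s}(A)=E_0(2,A)$ & $E_0(1,2A)$ & $E_0(1,4A)$ & trade-off\\\hline
1 & 0.314 & 0.387 & 0.623 & no\\
2.5 & 0.705 & 0.710 & 1.008 & no\\
8 & 1.563 & 1.224 & 1.555 & yes\\
100 & 3.967 & 2.459 & 2.804 & yes
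\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

With noiseless feedback and peak energy constraints, a sphere-packing bound gives the exact MSE exponent region of the two-user Gaussian MAC at all SNR's. For one user, the sphere-packing bound of \cite{UKM,WM} is exactly the feedback exponent. Any improvement of that bound must therefore use the absence of feedback. The region without feedback, noisy feedback, and more than two users are not settled here.

\section{Appendix}

We prove Proposition~\ref{prop:modes}. If $T\le\psi(w_j,p_j)$ for some $j$, a single-user mode suffices. We therefore assume throughout that
\begin{equation}\label{eq:assume}
T>\max\{\psi(w_1,p_1),\psi(w_2,p_2)\}\ge0 .
\end{equation}

\subsection{A family of saddle points}

For $0\le a\le\bar a=\min\{w_1,w_2\}$, put $a_0=a$, $a_1=w_1-a$, $a_2=w_2-a$, and
\[
L_a(K,v)=a_0I_0+a_1I_1+a_2I_2+D-\tfrac12(p_1K_{11}+p_2K_{22}),\quad F_a(K)=\inf_vL_a(K,v),\quad \Psi_a=\max_{K\succeq0}F_a(K).
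\]
The function $F_a(K)$ is concave in $K$ and upper semicontinuous in $(a,K)$. We have $F_a(0)=0$, and the choice $v=(1,1,1)$ gives $F_a(K)\le\log(1+2\operatorname{tr}K)-\frac12\min_jp_j\operatorname{tr}K$. The maximum is therefore attained on a nonempty convex set, bounded uniformly in $a$.

For fixed $K$, $F_a(K)$ is concave in $a$, and hence lower semicontinuous on $[0,\bar a]$. So is $\Psi_a$. It follows that
\[
\Gamma=\{(a,K):F_a(K)=\Psi_a\}
\]
is compact. It is also connected, since it projects onto an interval with connected fibres.

For $K\succ0$, the infimum over $v$ is attained at a unique point $v(a,K)$. It is attained because $D$ has compact sublevel sets in $v$, locally uniformly in $K$. For uniqueness, take $X\sim\mathcal N(0,K)$ and use the coordinates $t$ and $q=s^2+t^TKt$. The covariance matrix of $(X,Y)$ is affine in these coordinates. Up to constants, $2I_0=-\log\det\operatorname{Cov}(X|Y)$ and $2I_1=-\log\operatorname{Var}(X_1|X_2,Y)$, and similarly for $I_2$. These functions are convex, because Schur complements are concave. Finally, $2D$ equals $-\log(q-t^TKt)$ plus an affine function, and is strictly convex.

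Consequently, $v(a,K)$ is continuous on $K\succ0$. Danskin's theorem \cite{Danskin} states that the minimum of a continuously differentiable family over a compact set, if attained at a unique point, is differentiable and has the gradient of the minimizing member. Thus $\nabla F_a(K)=\nabla_KL_a(K,v(a,K))$ for $K\succ0$.

We next show that
\begin{equation}\label{eq:TPsi}
T\le\Psi_a\qquad\text{for all }a\in[0,\bar a].
\end{equation}
Multiplying the inequalities \eqref{eq:region} by $a_1/2$, $a_2/2$, $a_0/2$ and adding gives $T\le\sup_KL_a(K,v)$ for every $v$. Let $\eta>0$, let $K^\eta$ maximize $F_a$ on $\{K\succeq\eta\mathbf I\}$, and let $v^\eta=v(a,K^\eta)$. By the gradient formula, $K^\eta$ also maximizes the concave function $L_a(\cdot,v^\eta)$ on this set. For every $K\succeq0$, monotonicity gives
\[
L_a(K,v^\eta)\le L_a(K+\eta\mathbf I,v^\eta)+\eta(p_1+p_2)/2\le\Psi_a+\eta(p_1+p_2)/2 .
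\]
Letting $\eta\to0$ proves \eqref{eq:TPsi}.

If $K_{22}=0$, then $F_a(K)\le\psi(w_1,p_1)<T$ by Lemma~\ref{lem:single}(a), and similarly if $K_{11}=0$. Every matrix in $\Gamma$ thus has a positive diagonal, and the functions \eqref{eq:ID} are continuous there.

If $(a,K)\in\Gamma$ and $K\succ0$, then $(K,v(a,K))$ is a critical point of $L_a$. By concavity, $L_a(K',v(a,K))\le\Psi_a$ for all $K'\succeq0$. Taking $K'$ large and then $K'=0$, we get
\begin{equation}\label{eq:compact}
dd^T\preceq\operatorname{diag}(p_1,p_2),\qquad s^2-1-\log s^2\le2\Psi_a .
\end{equation}
These test channels therefore lie in one compact set. At such points define $\Omega=I_1+I_2-I_0$.

\begin{lemma}\label{lem:dich}
There is $(a,K)\in\Gamma$ with $K\succ0$ such that either (i) $\Omega\ge0$ and $a_1a_2\Omega=0$, or (ii) $a=0$ and $\Omega<0$.
\end{lemma}

\begin{proof}
Let $\Gamma_+=\{(a,K)\in\Gamma:K\succ0,\ \Omega\ge0\}$. We claim that it is closed. Consider a limit point $(a,K)$, and pass to a subsequence along which the test channels converge to some $v$. Then $v$ minimizes $L_a(K,\cdot)$, satisfies the first part of \eqref{eq:compact}, and has $I_1+I_2\ge I_0$. If $K$ were singular, then $I_1=I_2=0$, and so $t^TKt=0$. Minimality would force $s=1$. We would get $2\Psi_a=d^TKd-p_1K_{11}-p_2K_{22}\le0$, contrary to \eqref{eq:assume} and \eqref{eq:TPsi}. This proves the claim.

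If $\Omega$ vanishes somewhere on $\Gamma_+$, then (i) holds. Otherwise $\Gamma_+$ is also open in $\Gamma$, so it is all of $\Gamma$ or empty. In the first case (i) holds at $a=\bar a$. In the second case take $a=0$. A singular $K$ with positive diagonal has $F_0(K)\le L_0(K,(1,1,1))<0$, so the maximizers are nonsingular, and (ii) holds.
\end{proof}

\subsection{A pointwise identity}

Fix the point of Lemma~\ref{lem:dich} and its test channel $v$. Let $Q$ be the law of $(X,Y)$ with $X\sim\mathcal N(0,K)$ and channel $v$. Let $V(y|x)$ and $V_0(y|x)$ be the densities of the test channel and the true channel. Define
\[
H(x,y)=\log\frac{V(y|x)}{V_0(y|x)}+a_0\log\frac{V(y|x)}{Q(y)}+a_1\log\frac{V(y|x)}{Q(y|x_2)}+a_2\log\frac{V(y|x)}{Q(y|x_1)}-\frac{p_1x_1^2+p_2x_2^2}2 .
\]
This is a quadratic form plus a constant, and $\E_QH=\Psi_a$.

Pairs $(K',v')$ near $(K,v)$ parametrize all centred Gaussian laws $Q'$ near $Q$. The difference $L_a(K',v')-\E_{Q'}H$ is a linear combination of divergences between marginal or conditional laws of $Q'$ and $Q$. It therefore vanishes to second order at $Q$. Since $(K,v)$ is critical, $\E_{Q'}H$ has zero gradient in the covariance matrix of $Q'$. Hence
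\begin{equation}\label{eq:H}
H(x,y)=\Psi_a\qquad\text{for all }x,y.
\end{equation}

Put $c=1+a_0+a_1+a_2$, $\nu_i=a_ie^{-2I_i}/s^2$, and
\[
m_1=t_1+t_2K_{12}/K_{11},\qquad m_2=t_2+t_1K_{12}/K_{22}.
\]
The quadratic part of \eqref{eq:H} reads
\[
c(y-t^Tx)^2/s^2+p_1x_1^2+p_2x_2^2=(y-x_1-x_2)^2+\nu_0y^2+\nu_1(y-m_2x_2)^2+\nu_2(y-m_1x_1)^2 .
\]
The coefficient of $x_1x_2$ gives $ct_1t_2=s^2$, so $t_1t_2>0$. Write $m_j=t_j(1+\mu_j)$, so that
\[
\mu_1=\frac{t_2K_{12}}{t_1K_{11}},\qquad\mu_2=\frac{t_1K_{12}}{t_2K_{22}}.
\]
The coefficients of $x_jy$, then $x_j^2$, then $y^2$ give
\begin{align}
d_1&=t_1t_2\nu_1(1+\mu_2),& d_2&=t_1t_2\nu_2(1+\mu_1),\label{eq:c1}\\
p_1&=d_1+d_2K_{12}/K_{11},& p_2&=d_2+d_1K_{12}/K_{22},\label{eq:c2}\\
d_1d_2&=t_1t_2(\nu_1\mu_2+\nu_2\mu_1-\nu_0).&&\label{eq:c3}
\end{align}
By \eqref{eq:c2}, the vector $Kd$ has positive entries. If $K_{12}\le0$, then $K^{-1}$ has nonnegative entries, so $d_1,d_2>0$. This contradicts \eqref{eq:c3}. We conclude that $K_{12}>0$ and $\mu_1,\mu_2>0$.

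Below we write $\rho=K_{12}/\sqrt{K_{11}K_{22}}$ and $G_j=t_j^2K_{jj}/s^2$. Thus $\mu_1\mu_2=\rho^2$ and $e^{2I_j}=1+G_j(1-\rho^2)$ for $j=1,2$.

\subsection{Construction of the mode in case (i)}

After interchanging the users if necessary, $a_2\Omega=0$. Put $R_1=I_1$ and $R_2=I_0-I_1=I_Q(X_2;Y)$. We have $R_2>0$ because $m_2\ne0$, and $R_2\le I_2$ because $\Omega\ge0$. There is therefore $\kappa\in[\rho,1)$ with
\[
\tfrac12\log\big[1+G_2(1-\kappa^2)\big]=R_2 ,
\]
and $\kappa=\rho$ if $\Omega=0$.

Let $f$ be the centred Gaussian density of $\be=(\be_1,\be_2)\in\mathbb R^2\times\mathbb R$ with standard marginals and $\E[\be_1\be_2]=(\kappa,0)^T$. Set
\[
h_1=\sqrt{K_{11}}\Big(\rho/\kappa,\ \sqrt{1-\rho^2/\kappa^2}\Big)^T,\qquad h_2=\sqrt{K_{22}} .
\]
The inputs $x_j=h_j^T\be_j$ have covariance $K$. Pass them through the test channel. Then $I(\be;Y)=R_1+R_2$ and $I(\be_2;Y)=R_2$. The choice of $\kappa$ gives $I(\be_2;Y|\be_1)=R_2$, and so $I(\be_1;Y)=R_1$.

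Define $g_j$ by $\E[\be_j|Y]=g_jY$. The conditional covariance of $\be$ given $Y$ has determinant $(1-\kappa^2)e^{-2R_1-2R_2}$, and its diagonal blocks have determinants $e^{-2R_j}$. After each block is whitened, the cross-covariance vector thus has length $\kappa$ again. Rotate the first block to bring this vector to $(\kappa,0)^T$. We obtain matrices $M_j$ with $|\det M_j|=e^{R_j}$ such that the state $\be'$ of \eqref{eq:step} has density $f$ and is independent of $Y$.

By Bayes' rule, for all $\be$ and $y$,
\[
\frac{V(y|x)}{Q(y)}=e^{R_1+R_2}\frac{f(\be')}{f(\be)},\qquad
\frac{V(y|x)}{Q(y|\be_2)}=e^{R_1}\frac{f(\be_1'|\be_2')}{f(\be_1|\be_2)},\qquad
\frac{V(y|x)}{Q(y|\be_1)}=e^{R_2}\frac{f(\be_2'|\be_1')}{f(\be_2|\be_1)} .
\]
Here $Q(y|\be_2)=Q(y|x_2)$. If $a_2\ne0$, then $\kappa=\rho$, and also $Q(y|\be_1)=Q(y|x_1)$. Let $\Phi$ be the quadratic part of
\[
-a_0\log f(\be)-a_1\log f(\be_1|\be_2)-a_2\log f(\be_2|\be_1).
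\]
It is positive definite if $a_0>0$. If $a_0=0$, then $a_1,a_2>0$, and it is positive definite because $\kappa<1$. Substitution in \eqref{eq:H} yields
\[
\frac{V(y|x)}{V_0(y|x)}=\exp\Big\{\Psi_a-w_1R_1-w_2R_2+\tfrac12(p_1x_1^2+p_2x_2^2)+\Phi(\be')-\Phi(\be)\Big\}.
\]
Integrating against $V_0(y|x)$ gives \eqref{eq:mode}, with value $\Psi_a\ge T$.

\subsection{Exclusion of case (ii)}

Suppose that $a=0$ and $\Omega<0$. We show that one user alone reaches the value $T$, contrary to \eqref{eq:assume}.

Put $\zeta_j=3p_j/w_j$ and $\phi(\zeta)=\psi(2,2\zeta/3)$. Thus $\phi(\zeta)=-\log\zeta-\frac12\log(3-2\zeta)$ for $\zeta<1$, and $\phi(\zeta)=0$ otherwise. Applying \eqref{eq:su} with the prices $p_j/\theta_j$ gives
\begin{equation}\label{eq:Tphi}
T\le\theta_1\phi(\zeta_1)+\theta_2\phi(\zeta_2).
\end{equation}

\emph{Step 1: the margin of a single-user mode.} For $0<w\le2$ and $\zeta<1$, the derivative of $\psi(w,w\zeta/3)-\frac w2\phi(\zeta)$ is $\frac w2[(3-w\zeta)^{-1}-(3-2\zeta)^{-1}]\le0$. Hence, if $\zeta_2<1$,
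\begin{align}
\psi(w_2,p_2)-\theta_2\phi(\zeta_2)&\ge\psi(w_2,w_2/3)=\frac{w_2}2\int_0^{w_1/3}u\Big[\frac1{1-u}+\frac{w_2}{1+w_2u}\Big]\mathrm du\notag\\
&\ge\frac{w_2}2\int_0^{w_1/3}u\Big[1+u+\frac{3w_2}4\Big]\mathrm du\ge\frac{13}{324}w_1^2w_2\ge\frac{w_1^2w_2}{25}.\label{eq:margin}
\end{align}
Here we used $w_1+w_2=2$ and $w_2u\le1/3$. The same holds with the users interchanged. If some $\zeta_j\ge1$, then \eqref{eq:Tphi} and \eqref{eq:margin} already contradict \eqref{eq:assume}. So assume that $\zeta_1,\zeta_2<1$.

\emph{Step 2: one of the $\zeta_j$ is close to one.} By \eqref{eq:c1} and \eqref{eq:c2}, $0<d_j<p_j<w_j/3$, so $t_j>0$. With $G=(1-\rho^2)\sqrt{G_1G_2}/\rho$, we have
\[
e^{2I_1}=1+G\mu_2,\qquad e^{2I_2}=1+G\mu_1,\qquad e^{2I_0}=1+G\,\frac{\mu_1+\mu_2+2\mu_1\mu_2}{1-\mu_1\mu_2}.
\]
The condition $\Omega<0$ is thus $G(1-\mu_1\mu_2)<2+\mu_1+\mu_2$. It implies $e^{2I_1}<(1+\mu_2)^2/(1-\mu_1\mu_2)$. Define
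\[
\eta_1=\frac{1-\mu_1\mu_2}{1+\mu_2},\qquad \eta_2=\frac{1-\mu_1\mu_2}{1+\mu_1}.
\]
Both lie in $(0,1)$, and $(1-\eta_1)(1-\eta_2)=\mu_1\mu_2$. Since $c=3$, \eqref{eq:c1} gives
\[
d_1=\frac{w_1}3(1+\mu_2)e^{-2I_1}>\frac{w_1\eta_1}3 .
\]
Equation \eqref{eq:c3} becomes $d_1d_2=d_1\mu_2/(1+\mu_2)+d_2\mu_1/(1+\mu_1)$, which can be rearranged as
\begin{equation}\label{eq:eta}
\eta_1=t_2+\mu_1t_1d_2/d_1,\qquad \eta_2=t_1+\mu_2t_2d_1/d_2 .
\end{equation}
By \eqref{eq:c2}, $p_1=d_1+d_2\mu_1t_1/t_2=d_1\eta_1/t_2$. Therefore $\zeta_1>\eta_1^2/t_2$, and symmetrically $\zeta_2>\eta_2^2/t_1$.

By \eqref{eq:eta}, $(\eta_1-t_2)(\eta_2-t_1)=t_1t_2(1-\eta_1)(1-\eta_2)$, with all factors positive. After interchanging the users if necessary, $\eta_1-t_2\ge t_2(1-\eta_1)$, that is, $\eta_1\ge2t_2/(1+t_2)$. Using also $\eta_2>t_1$ and $d_2<2/3$, we obtain
\[
1-\zeta_1<\Big(\frac{d_2}{2-d_2}\Big)^2\le\frac{3d_2}8<\frac{w_2}8,\qquad 1-\zeta_2<d_1<\frac{w_1}3 .
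\]
Thus $(1-\zeta_1)(1-\zeta_2)<w_1w_2/24$, a conclusion that is symmetric in the users.

\emph{Step 3: the contradiction.} Relabel the users so that $(1-\zeta_1)^2\le w_1w_2/24\le1/24$. For $0\le u\le1/2$, the derivative of $\phi(1-u)$ is $3u/[(1-u)(1+2u)]\le3u$. Hence
\[
\theta_1\phi(\zeta_1)\le\frac{w_1}2\cdot\frac32\cdot\frac{w_1w_2}{24}=\frac{w_1^2w_2}{32}.
\]
Together with \eqref{eq:Tphi} and \eqref{eq:margin}, this gives $T\le\psi(w_2,p_2)$, contrary to \eqref{eq:assume}. Case (i) must therefore hold, and Proposition~\ref{prop:modes} is proved. \qed

\end{document}
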